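\documentclass[10pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}

\title{Flatness Without Normality?\\ A Short Proof of the Soft Rank Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shoham, Mor-Yosef and Avron showed that, for a calibrated exponential family neural network satisfying certain noncorrelation conditions, the asymptotic expected generalization gap is the soft rank of the Hessian, up to a term of the order of the weight decay. Their argument starts from Shibata's formula for the gap and from the asymptotic normality of the learned parameters, together with convergence of second moments. We give a short, self-contained proof that assumes none of these. We compute one number, the limiting expected optimal value of the training problem, by comparison with a quadratic problem. Perturbing the objective turns this number into the gap, the parameter error and the $L_2$ error of the loss. A rank-one identity then gives all the soft rank bounds, with an explicit correction term.
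\end{abstract}

\section{Introduction}

Flat minima are widely believed to generalize well, although the trace and the norm of the Hessian can be inflated without changing the function that a network computes \citep{dinh}. \citet{sma} proposed to measure flatness instead by the \emph{soft rank}
\[
\rank_\Lambda(H)\coloneqq\Tr\bigl(H(H+\Lambda)^{-1}\bigr),
\]
where $H$ is the expected Hessian of the loss at the population minimizer $\theta^\star$ and $\Lambda$ is the weight decay matrix. Their main result (Propositions~4.1 and~4.2 there) concerns calibrated networks whose errors and confidence are uncorrelated with the derivatives of the output. For these, $\lim_n n\E[\Gap]$ is at most $\rank_\Lambda(H)$, and it is within $O(\|\Lambda\|)$ of this value if $\theta^\star$ stays bounded. Companion statements cover the error in the parameters and in the loss function.

Most of the difficulty lies in three limits from which their proof starts. The limit of the gap is quoted from \citet{shibata}. The other two are read off the limiting normal law of the learned parameters $\hat\theta$. The usual justification of such limits has four stages: prove that $\hat\theta$ is consistent, prove the rate $n^{-1/2}$, linearize $\hat\theta$, and prove a tail bound that permits taking expectations.

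Must we follow $\hat\theta$ so closely to compute three expectations? We show that the \emph{optimal value} of the training problem suffices. Values are easier to compare than minimizers, because the supremum of a sum is at most the sum of the suprema. The proof becomes simpler in two ways:
\begin{itemize}
\item The four stages give way to one elementary inequality (Lemma~\ref{lem:compare}), which controls both the distant parameters and the Taylor remainder. All three limits follow from a single formula for the value. We use no uniform law of large numbers, central limit theorem, covering argument or expansion of $\hat\theta$.
\item The separate matrix estimates of \citet{sma}, and their two appendix lemmas, give way to one identity $Q=P-ww^\top$ between symmetric matrices (Theorem~\ref{thm:main}).
\end{itemize}
We keep their calibration and noncorrelation hypotheses, and $\Lambda$ is any positive definite matrix. They leave the regularity conditions unspecified, so we state standard ones in Section~\ref{sec:mle}. Convexity is not assumed.

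\subsection{Additional Related Work}

Trace formulas for the gap go back to \citet{akaike} and \citet{takeuchi}, and with regularization to \citet{shibata}, \citet{moody} and \citet{murata}. The recent treatment for deep networks by \citet{naganuma} takes asymptotic normality as a hypothesis. Proofs of normality are given by \citet{newey} and \citet[Theorem~5.23]{vdv}. For the further step to moments, see \citet{nishiyama}, \citet{yoshida} and \citet{masuda}. The formulas in Proposition~\ref{prop:limits} are thus classical, and our contribution is the route to them.

The tools also have precedents. The replacement step in Lemma~\ref{lem:compare} is the vector contraction argument of \citet{maurer}, which extends that of \citet{meir}; we reproduce it in full. Localizing a supremum by a quadratic penalty is the idea behind the offset complexity of \citet{liang}. Expansions of optimal values are familiar in stochastic programming \citep[Chapter~5]{shapiro}, and \citet{thrampoulidis} locate estimators through Gaussian comparisons of such values. Recovering an expectation by differentiating a limiting value is a standard device of statistical mechanics \citep{griffiths}. We do not know of an earlier derivation of Shibata's formula that combines these ideas.

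\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $B_\delta$ for the closed ball of radius $\delta$ about $0$, and $\Lip_T(f)$ for the Lipschitz constant of $f$ on $T$.

\subsection{The Regularized Estimator}\label{sec:mle}

Let $z_1,\dots,z_n$ be independent copies of $z=(x,y)$. Given a model $q(y\mid x,\theta)$ with $\theta\in\Theta\subseteq\R^d$, and a matrix $\Lambda\succ0$, put
\begin{gather*}
l_0(\theta;z)\coloneqq-\log q(y\mid x,\theta),\qquad
l(\theta;z)\coloneqq l_0(\theta;z)+\tfrac12\theta^\top\Lambda\theta,\\
L(\theta)\coloneqq\frac1n\sum_{i=1}^n l(\theta;z_i),\qquad R(\theta)\coloneqq\E\, l(\theta;z).
\end{gather*}
Let $\hat\theta$ be any measurable minimizer of $L$ on $\Theta$, let $\theta^\star$ minimize $R$, and set $\Gap\coloneqq R(\hat\theta)-L(\hat\theta)$. We write $\hat l=l(\hat\theta;\cdot)$ and $l^\star=l(\theta^\star;\cdot)$, and $L_2$ refers to the law of $z$. Throughout, we assume:
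\begin{itemize}
\item[(R1)] $\Theta$ is bounded, $\theta^\star$ is an interior point, and $\inf_{|\theta-\theta^\star|\ge\delta}R(\theta)>R(\theta^\star)$ for all $\delta>0$.
\item[(R2)] $l_0(\theta^\star;z)$ is integrable and $\Lip_\Theta(l_0(\cdot\,;z))$ is square integrable.
\item[(R3)] $l(\cdot\,;z)$ is almost surely twice differentiable at $\theta^\star$, with an integrable Hessian, and
\[
R(\theta^\star+u)-R(\theta^\star)=\tfrac12u^\top\E[\nabla^2l(\theta^\star;z)]\,u+o(|u|^2).
\]
\end{itemize}
Condition (R1) holds when $R$ is continuous on a compact $\Theta$ and its minimizer is unique and interior. The Lipschitz condition and the expansion are those of \citet[Theorem~5.23]{vdv}. Condition (R3) also identifies the Hessian of the expected loss with the expected Hessian, in terms of which the result is stated.

\subsection{Exponential Family Networks and Their Information Matrices}

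The model has the form $q(y\mid x,\theta)=h(y)\exp(\N^\top y-A(\N))$. The network output $\N=\N_\theta(x)$ lies in the interior of the natural parameter space and is almost surely twice differentiable at $\theta^\star$. In the rest of this section everything is evaluated at $\theta^\star$.

Under the model, $y$ has mean $\nabla A(\N)$ and covariance $\Sigma\coloneqq\nabla^2A(\N)$. Let $e\coloneqq\nabla A(\N)-y$, and let $J$ be the Jacobian of $\N$ in $\theta$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla l_0=J^\top e,\qquad \nabla^2l_0=J^\top\Sigma J+\sum_je_j\nabla^2\N_j.
\end{equation}
The gradient covariance, the Fisher information and the Hessian are
\[
C\coloneqq\E[J^\top ee^\top J],\qquad F\coloneqq\E[J^\top\Sigma J],\qquad H\coloneqq\E[\nabla^2l_0].
\]
With $g\coloneqq\nabla l(\theta^\star;z)$, the regularized versions are $C_\Lambda\coloneqq\E[gg^\top]$ and $H_\Lambda\coloneqq H+\Lambda$. Dominated convergence gives $\E g=\nabla R(\theta^\star)=0$. Taking second moments in $\nabla l_0=g-\Lambda\theta^\star$, we obtain
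\begin{equation}\label{eq:rankone}
C=C_\Lambda+(\Lambda\theta^\star)(\Lambda\theta^\star)^\top.
\end{equation}

\subsection{Calibration}

\begin{definition}\label{def:cal}
The model is \emph{calibrated} at $\theta^\star$ if the true conditional law of $y$ given $\N$ is the model's law with parameter $\N$. It satisfies the \emph{noncorrelation conditions} if
\[
C=\E\bigl[J^\top\E[ee^\top]J\bigr],\qquad
F=\E\bigl[J^\top\E[\Sigma]J\bigr],\qquad
\E[e_j\nabla^2\N_j]=\E[e_j]\,\E[\nabla^2\N_j]\quad\text{for all }j.
\]
\end{definition}

The next observation, like Eq.~\eqref{eq:rankone}, is due to \citet{sma}, and we only condense their argument.

\begin{proposition}\label{prop:cal}
Under calibration and the noncorrelation conditions, $C=F=H$.
\end{proposition}
\begin{proof}
Calibration gives $\E[e\mid\N]=0$ and $\E[ee^\top\mid\N]=\Sigma$. Hence $\E[ee^\top]=\E\Sigma$, so $C=F$. Also $\E e=0$, so the sum in Eq.~\eqref{eq:chain} has mean zero and $H=F$.
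\end{proof}

\subsection{Soft Ranks in Symmetric Form}

The matrix $F(F+\Lambda)^{-1}$ is similar to
\[
P\coloneqq(F+\Lambda)^{-1/2}F(F+\Lambda)^{-1/2},\qquad 0\preceq P\preceq I.
\]
The two soft ranks of \citet{sma} are therefore\footnote{Symmetry matters here. The bound $\|F(F+\Lambda)^{-1}\|<1$ used by \citet{sma} can fail when $F$ and $\Lambda$ do not commute. For the $2\times2$ all-ones matrix $F$ and $\Lambda=\operatorname{diag}(1,1/10)$, this norm is $\sqrt{202}/12>1$.}
\[
\rank_\Lambda(F)=\Tr P,\qquad
\rank^{(2)}_\Lambda(F)\coloneqq\Tr\bigl((F(F+\Lambda)^{-1})^2\bigr)=\Tr P^2.
\]

\section{Minimizer or Minimum? Working with the Optimal Value}

Let $0\in T\subseteq\R^d$. A \emph{noise} on $T$ is a random function $f:T\to\R$ with $f(0)=0$, $\E f(u)=0$ for all $u$, and $\E\Lip_T(f)^2<\infty$. For independent copies $f_1,\dots,f_n$ of $f$, and a continuous deterministic \emph{penalty} $\psi$ with $\psi(0)=0$, define
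\[
V_n(f,\psi;T)\coloneqq\E\sup_{u\in T}\Bigl[\sum_{i=1}^nf_i(u)-n\psi(u)\Bigr].
\]
The supremum is nonnegative, and it is measurable by continuity. Clearly $V_n$ decreases with $\psi$ and increases with $T$. It is subadditive in the pair $(f,\psi)$, and also under unions of sets containing $0$.

A linear noise with a quadratic penalty can be solved exactly. If $\gamma$ is a centered random vector with covariance $\Gamma$, and $M\succ0$, then completing the square gives, for every $n$,
\begin{equation}\label{eq:exact}
V_n\bigl(\gamma^\top u,\tfrac12u^\top Mu;\R^d\bigr)
=\frac1{2n}\E\Bigl|M^{-1/2}\sum_i\gamma_i\Bigr|^2
=\tfrac12\Tr(\Gamma M^{-1}).
\end{equation}
We reduce the general case to this one.

\subsection{Replacing a Noise by a Linear One}

\begin{lemma}\label{lem:compare}
Let $f$ be a noise on $T$ and let $a>0$. Then
\[
V_n(f,a|u|^2;T)\le\frac{2d}{a}\,\E\Lip_T(f)^2.
\]
If $0$ is an isolated point of $T$, then $V_n(f,a|u|^2;T)\to0$.
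\end{lemma}
\begin{proof}
Let $f'$ be an independent copy of $f$, and put $\Delta=f-f'$ and $k=\Lip_T(f)+\Lip_T(f')$. Let $\xi$ be an independent centered Gaussian vector with covariance $2I$, so that $|v|\le\E|\xi^\top v|$ for all $v\in\R^d$. For any fixed continuous $\Phi:T\to\R$ with $\Phi(0)=0$,
\begin{align*}
2\,\E\sup(\Phi+f)
&\le\E\sup(\Phi+\Delta)+\E\sup(\Phi-\Delta)\\
&=\E\sup_{u,v}\bigl[\Phi(u)+\Phi(v)+\Delta(u)-\Delta(v)\bigr]\\
&\le\E\sup_{u,v}\bigl[\Phi(u)+\Phi(v)+k\,|\xi^\top(u-v)|\bigr]
=2\,\E\sup_u\bigl[\Phi(u)+k\,\xi^\top u\bigr].
\end{align*}
The first inequality is Jensen's, with the symmetry of $\Delta$. The second uses $\Delta(u)-\Delta(v)\le k|u-v|$ and Jensen's inequality in $\xi$. For the last equality, exchange $u$ and $v$ to drop the absolute value, and use the symmetry of $\xi$.

Apply this to $f_1,\dots,f_n$ in turn, conditioning each time on the other summands. The sum $\sum_if_i(u)$ is replaced by $\sum_ik_i\xi_i^\top u$. The vector $\sum_ik_i\xi_i$ has the law of $\sqrt n\,\sigma_n\xi$, where $\sigma_n^2=\frac1n\sum_ik_i^2$ and $\xi$ is independent of the $k_i$. Thus
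\[
V_n(f,a|u|^2;T)\le\E\sup_{u\in T}\bigl[\sqrt n\,\sigma_n\xi^\top u-an|u|^2\bigr]
\le\frac{\E[\sigma_n^2|\xi|^2]}{4a}\le\frac{2d}{a}\,\E\Lip_T(f)^2.
\]
If all nonzero points of $T$ have norm at least $\delta>0$, this supremum vanishes outside the event $\Omega_n=\{\sigma_n|\xi|>a\delta\sqrt n\}$. By Markov's inequality, $\Pr(\Omega_n)\to0$. By symmetry in $k_1,\dots,k_n$,
\[
4a\,V_n(f,a|u|^2;T)\le\E[\sigma_n^2|\xi|^2\mathbf 1_{\Omega_n}]=\E[k_1^2|\xi|^2\mathbf 1_{\Omega_n}],
\]
and this tends to $0$ because $k_1^2|\xi|^2$ is a fixed integrable variable.
\end{proof}

\subsection{The Limiting Value}

\begin{proposition}\label{prop:value}
Let $f$ be a noise on a neighborhood $T$ of $0$, and let $\gamma$ be a centered random vector with covariance $\Gamma$. Suppose that $r(u)\coloneqq f(u)-\gamma^\top u$ satisfies $\E\Lip_{B_\delta}(r)^2\to0$ as $\delta\to0$. Let $\psi$ be a penalty with $\psi(u)\ge a|u|^2$ on $T$ and $\psi(u)=\frac12u^\top Mu+o(|u|^2)$, where $a>0$ and $M\succ0$. Then
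\[
V_n(f,\psi;T)\to\tfrac12\Tr(\Gamma M^{-1}).
\]
\end{proposition}
\begin{proof}
Write $\psi_s(u)=\frac12u^\top Mu+s|u|^2$, and fix $\varepsilon>0$ with $M\succ4\varepsilon I$. Choose a ball $B=B_\delta\subseteq T$ so small that $|\psi-\psi_0|\le\varepsilon|u|^2$ on $B$ and $V_n(\pm r,\varepsilon|u|^2;B)\le\varepsilon$ for all $n$. The latter is possible by the first part of Lemma~\ref{lem:compare}. Subadditivity, applied to $\gamma^\top u=f-r$ and to $f=\gamma^\top u+r$, gives
\[
V_n(\gamma^\top u,\psi_{2\varepsilon};B)-\varepsilon
\le V_n(f,\psi;B)
\le V_n(\gamma^\top u,\psi_{-2\varepsilon};B)+\varepsilon.
\]
Enlarging $B$ to $T$ raises the middle term by at most $V_n(f,a|u|^2;\{0\}\cup(T\setminus B))$, which tends to $0$ by the second part of the lemma. For the same reason, enlarging $B$ to $\R^d$ changes the outer terms by $o(1)$. By Eq.~\eqref{eq:exact},
\[
\tfrac12\Tr\bigl(\Gamma(M+4\varepsilon I)^{-1}\bigr)-\varepsilon-o(1)
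\le V_n(f,\psi;T)
\le\tfrac12\Tr\bigl(\Gamma(M-4\varepsilon I)^{-1}\bigr)+\varepsilon+o(1).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Three Limits from One}

\begin{proposition}\label{prop:limits}
Assume (R1)--(R3) and $H_\Lambda\succ0$, and put $Q\coloneqq H_\Lambda^{-1/2}C_\Lambda H_\Lambda^{-1/2}$. Then
\[
n\E|\hat\theta-\theta^\star|^2\to\Tr(H_\Lambda^{-1}Q),\qquad
n\E[\Gap]\to\Tr Q,\qquad
n\E\|\hat l-l^\star\|_{L_2}^2\to\Tr Q^2.
\]
\end{proposition}
\begin{proof}
On $T=\Theta-\theta^\star$ put
\[
D(u)=l(\theta^\star+u;z)-l(\theta^\star;z),\qquad \psi=\E D,\qquad f=\psi-D.
\]
Then $\hat u=\hat\theta-\theta^\star$ maximizes $\sum_if_i(u)-n\psi(u)=n\bigl(L(\theta^\star)-L(\theta^\star+u)\bigr)$.

We check that Proposition~\ref{prop:value} applies with $\gamma=-g$, $\Gamma=C_\Lambda$ and $M=H_\Lambda$. By (R2), $f$ is a noise. The ratio $\psi(u)/|u|^2$ has a positive lower bound, near $0$ by (R3) and elsewhere by (R1). Let $\rho(u)=D(u)-g^\top u$. By (R3), $\nabla\rho(u)\to0$ almost surely as $u\to0$. Hence $\Lip_{B_\delta}(\rho)\to0$ almost surely, and also in mean square by (R2) and dominated convergence. The same then holds for $r=\E\rho-\rho$.

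Now let $\varphi$ be continuous, with $0\le\varphi\le b\psi$ for some constant $b$, and $\varphi(u)=u^\top Wu+o(|u|^2)$ for a symmetric $W$. For small $|t|$, Proposition~\ref{prop:value} also applies to the penalty $\psi+t\varphi$. Evaluating its objective at $\hat u$ gives
\[
t\,n\E\varphi(\hat u)\ge V_n(f,\psi;T)-V_n(f,\psi+t\varphi;T).
\]
As $n\to\infty$, the right side tends to
\[
\tfrac12\Tr\bigl(C_\Lambda[H_\Lambda^{-1}-(H_\Lambda+2tW)^{-1}]\bigr)
=t\Tr(C_\Lambda H_\Lambda^{-1}WH_\Lambda^{-1})+O(t^2).
\]
Divide by $t$. Letting $t\downarrow0$ bounds the lower limit of $n\E\varphi(\hat u)$ from below, and letting $t\uparrow0$ bounds its upper limit from above. Therefore
\begin{equation}\label{eq:master}
n\E\varphi(\hat u)\to\Tr(C_\Lambda H_\Lambda^{-1}WH_\Lambda^{-1}).
\end{equation}

The first limit is the case $\varphi(u)=|u|^2$. For the second, take $\varphi=\psi$ and $W=H_\Lambda/2$. Since $\E L(\theta^\star)=R(\theta^\star)$,
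\[
n\E[\Gap]=n\E\psi(\hat u)+V_n(f,\psi;T)\to\tfrac12\Tr Q+\tfrac12\Tr Q.
\]
For the third, take $\varphi(u)=\|D(u)\|_{L_2}^2$. By (R1) and (R2), it is continuous and at most a constant times $|u|^2$. Here $W=C_\Lambda$, because $\|D(u)-g^\top u\|_{L_2}=\|\rho(u)\|_{L_2}=o(|u|)$.
\end{proof}

\begin{remark}
Only the third limit needs $\Theta$ to be bounded. The regularizer cancels from $f$, and (R2) gives $\psi(u)\ge\frac12u^\top\Lambda u-O(|u|)$, which supplies quadratic growth at infinity.
\end{remark}

\section{The Soft Rank Formula for Calibrated Models}

The following theorem contains Propositions~4.1 and~4.2 of \citet{sma}. The former follows from $\tau\ge0$, and the latter from $\tau\le\|\Lambda\|\,|\theta^\star|^2$.

\begin{theorem}\label{thm:main}
Assume (R1)--(R3). Suppose that the exponential family network is calibrated at $\theta^\star$ and satisfies the noncorrelation conditions there. Put $\tau\coloneqq\theta^{\star\top}\Lambda(F+\Lambda)^{-1}\Lambda\theta^\star$. Then $H=F$, $0\le\tau\le\|\Lambda\|\,|\theta^\star|^2$, and
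\begin{gather*}
\lim_{n\to\infty}n\E|\hat\theta-\theta^\star|^2\le\Tr\bigl((F+\Lambda)^{-1}\bigr),\\
\lim_{n\to\infty}n\E[\Gap]=\rank_\Lambda(F)-\tau,\\
\rank^{(2)}_\Lambda(F)-2\tau\le\lim_{n\to\infty}n\E\|\hat l-l^\star\|_{L_2}^2\le\rank^{(2)}_\Lambda(F).
\end{gather*}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cal}, $C=F$ and $H_\Lambda=F+\Lambda\succ0$, so Proposition~\ref{prop:limits} applies. Let $w=H_\Lambda^{-1/2}\Lambda\theta^\star$. Then $\tau=|w|^2\le\theta^{\star\top}\Lambda\theta^\star$, because $H_\Lambda^{-1}\preceq\Lambda^{-1}$. Multiplying Eq.~\eqref{eq:rankone} on both sides by $H_\Lambda^{-1/2}$ gives
\[
Q=P-ww^\top,\qquad\text{so}\qquad 0\preceq Q\preceq P\preceq I.
\]
Consequently $\Tr(H_\Lambda^{-1}Q)\le\Tr H_\Lambda^{-1}$, $\Tr Q=\Tr P-\tau$, and
\[
\Tr P^2-\Tr Q^2=\Tr\bigl((P-Q)(P+Q)\bigr)=w^\top(P+Q)w\in[0,2\tau].\qedhere
\]
\end{proof}

\begin{remark}
The first limit equals $\Tr(F(F+\Lambda)^{-2})-|(F+\Lambda)^{-1}\Lambda\theta^\star|^2$. Let $\Lambda=\lambda I\to0$ in these formulas, with $F$ and $\theta^\star$ held fixed. Diagonalizing $F$ shows that the three limits tend to $\Tr F^+-|\Pi\theta^\star|^2$, $\rank F$ and $\rank F$, where $F^+$ is the pseudoinverse and $\Pi$ is the orthogonal projection onto $\ker F$. These are the values in Proposition~4.3 of \citet{sma}.
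\end{remark}

\begin{remark}
The correction $\tau$ cannot be omitted. Let $y$ be standard normal and $x=\operatorname{sign}y$. Use the unit variance Gaussian model with $\N_\theta(x)=(\theta-1)x$, $\Theta=[0,2]$ and $\Lambda=\lambda\coloneqq\E|y|$. Then $R(\theta)=\frac12(1+\lambda)(\theta-1)^2+\text{const}$, so $\theta^\star=1$. There $\N=0$, $J^2=1$ and $\nabla^2\N=0$, so all the conditions of Definition~\ref{def:cal} hold. The soft rank is $1/(1+\lambda)$, whereas $n\E[\Gap]\to1-\lambda$. The exact equality announced in the introduction of \citet{sma} must therefore be read with the $O(\|\Lambda\|)$ term of their Proposition~4.2.
\end{remark}

\section{Conclusion}

We derived the soft rank formula from the expected optimal value of the training problem. One comparison inequality shows that this value has the same limit as that of a quadratic problem, and perturbing the penalty gives the gap and both estimation errors. Calibration enters only at the last step, where it makes the matrix $Q$ governing these limits a rank-one perturbation of the matrix $P$ whose trace is the soft rank.

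\end{document}
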